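# ON DETERMINISTIC OPTIMIZATION WITH DISTRIBUTED SEPARATION ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the distributed separation oracle model, each of $s$ servers holds a convex set in $\mathbb R^d$, and each query goes to a single server. Beyond one dimension, the published ways to avoid polling all servers at every step rely on random sampling. We show that, for constant $d$, randomness is worth at most a factor of $O(\log^* s)$. A deterministic algorithm solves $L$-bit linear programs exactly with $O(s\log^* s+L)$ queries, against a randomized lower bound of $\Omega(s+L)$. For arbitrary convex sets whose intersection has volume at least $\varepsilon$, it finds a feasible point with $O(s\log^* s+\log(1/\varepsilon))$ queries.

Both results come from an algorithmic form of Helly's theorem: $O(n\log^* n)$ adaptively chosen $(d+1)$-tuples suffice to find a common point of $n$ convex sets. This also gives a deterministic algorithm for convex programming with $O(n\log^* n)$ primitive operations in every fixed dimension, with no bound on the VC dimension of the constraints. The proofs replace random samples by the faces of a high-dimensional expander.

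## 1 INTRODUCTION

A convex program in low dimension is determined by a few of its constraints, and random sampling is the standard way to find them (Clarkson, 1995; Seidel, 1991). For half-spaces, and for other constraint families of bounded VC dimension, deterministic $\varepsilon$-nets can replace the sampling (Chazelle & Matoušek, 1996). This approach fails for arbitrary convex sets. Their VC dimension is infinite already in the plane, and a set hidden behind an oracle offers no description from which to build a net.

The *Distributed Separation Oracle (DSO)* model of Anonymous (2026) has both difficulties. Server $i$ holds a closed convex set $\mathcal C_i$. Given a point, it either accepts the point or returns a separating hyperplane. The task is to optimize over $\mathcal C=\bigcap_{i=1}^s\mathcal C_i$. In constant dimension, a cutting-plane method that polls all servers uses $O(sL)$ queries on $L$-bit inputs, and Anonymous (2026) reduces this to $O(s+L\log s)$ by sampling.

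That paper motivates its use of randomness by observing that an adversary can put each violation on whichever server a deterministic algorithm asks last. However, the adversary's answers must remain consistent with $s$ convex sets. This suggests a question: *does convexity restrict the adversary enough that a deterministic algorithm can avoid polling?*

### 1.1 Our Contributions

We show that it does. Throughout, $d$ is constant and hidden constants depend on it. We write $\log^*$ for the iterated logarithm, taken to be at least $1$. All our bounds hold in the worst case, including against oracles that choose their replies adaptively.

**Distributed separation oracles.** Our first result concerns the bit-limited model, BL-DSO, which is recalled in Appendix A.

**Theorem 1.1.** *Let $\mathcal C_1,\dots,\mathcal C_s$ be BL-DSO constraint sets with $\emptyset\ne\mathcal C\subseteq[-1,1]^d$, and let $\phi$ be a known linear functional. A deterministic algorithm finds an exact minimizer of $\phi$ over $\mathcal C$ with $O(s\log^* s+L)$ separation oracle queries.*

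Randomized algorithms need $\Omega(s+L)$ queries (Anonymous, 2026, Theorem 1.2), so this is optimal up to the factor $\log^* s$ on the first term. Bit limits are needed only for exactness.

**Theorem 1.2.** *Let $0<\varepsilon,\theta\le 1/2$. Suppose that $\mathcal C$ lies in the unit ball and has volume at least $\varepsilon$, and let $\phi:\mathbb R^d\to\mathbb R$ be a known convex function. A deterministic algorithm makes $O(s\log^* s+\log\frac1{\varepsilon\theta})$ separation oracle queries and returns $z\in\mathcal C$ with*
$$\phi(z)-\min_{\mathcal C}\phi\le\theta\,\big(\max_{\mathcal C}\phi-\min_{\mathcal C}\phi\big).$$

Each further bit of accuracy therefore costs $O(1)$ queries, however many servers there are. The earlier bound for this setting is randomized, covers only feasibility, and pays $O(s^\alpha\log s)$ queries per bit for a fixed $\alpha>0$. Approximate optimization without bit limits was left open in Anonymous (2026, Appendix K).

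**Helly's theorem and convex programming.** Helly's theorem deduces a common point of $n$ convex sets from $\binom n{d+1}$ hypotheses. None of them can be dropped in advance, but an adaptive procedure can ignore almost all of them.

**Theorem 1.3.** *Let $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathbb R^d$ be convex. Suppose that an oracle, given at most $d+1$ of the sets, returns an arbitrary common point or reports that there is none. With $O(n\log^* n)$ calls, a deterministic algorithm finds either a point in all $n$ sets or at most $d+1$ sets with no common point.*

**Theorem 1.4.** *Let $Q\subseteq\mathbb R^d$ be compact and convex, and let $\mathcal C_1,\dots,\mathcal C_n$ be closed convex sets with $Q\cap\bigcap_i\mathcal C_i\neq\emptyset$. Suppose that a primitive returns the lexicographically smallest minimizer of a linear functional $\phi$ over $Q$ subject to any $d$ or fewer constraints. A deterministic algorithm finds the corresponding minimizer for all $n$ constraints with $O(n\log^* n)$ calls.*

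The algorithms of Theorems 1.3 and 1.4 also run in $O(n\log^* n)$ time on a real RAM, after polynomial-time preprocessing that depends only on $n$ and $d$. For $d=2$, Chan (1998) gave a deterministic algorithm with $O(n\log n)$ primitive operations, or $O(n\log n/\log\log n)$ when a feasible point is given. For $d\ge3$ we know of no published near-linear deterministic bound for arbitrary convex constraints.

Table 1: Oracle calls in constant dimension. The earlier DSO bounds are from Anonymous (2026).

| Problem | Earlier deterministic | Earlier randomized | This paper (deterministic) |
|---|---|---|---|
| BL-DSO optimization | $O(sL)$ | $O(s+L\log s)$ | $O(s\log^* s+L)$ |
| DSO feasibility | $O(s\log\frac1\varepsilon)$ | $O_\alpha(s+s^\alpha\log s\log\frac1\varepsilon)$ | $O(s\log^* s+\log\frac1\varepsilon)$ |
| Convex programming | $O(n\log n)$ for $d=2$ | $O(n)$ | $O(n\log^* n)$ for every $d$ |

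### 1.2 Technical Overview

**Inferring feasibility from topology.** Clarkson's method needs a point that satisfies most constraints, and obtains it by solving one random subproblem. We solve linearly many fixed subproblems, one for each facet of a bounded-degree complex. Each solution may violate nearly every constraint. Together, however, the solutions define a continuous map from the complex to $\mathbb R^d$. For the complexes of Evra & Kaufman (2016), every such map covers some point many times, and convexity places that point in many of the sets.

**Giving more attention to missed constraints.** Ordinary reweighting would repeat this step $O(\log n)$ times. We instead let different constraints take part in different numbers of subproblems. Roughly, among the constraints that take part $a$ times, only a $2^{-\Omega(a)}$ fraction is missed. We can therefore afford to raise the participation of a missed constraint exponentially, and $O(\log^* n)$ repetitions suffice.

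**Sharing one cutting-plane process.** Solving each subproblem from scratch would multiply the cost by $L$. We use a single cutting-plane process for all of them, so the two costs add. For optimization, the process cannot safely cut on the objective, because a point accepted by a few servers may be infeasible. It reweights by objective value instead. This produces a small fraction of solutions whose value is too high, which our combining step tolerates.

## 2 A DETERMINISTIC FRAMEWORK FOR FINDING A COMMON POINT

Fix convex sets $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathbb R^d$. A *witness query* names a set $I\subseteq[n]$ and receives an arbitrary point of $\bigcap_{i\in I}\mathcal C_i$, called its *witness*. The size of the query is $|I|$. Any point is a witness for $I=\emptyset$.

A point $z$ is *$\gamma$-deep* for a finite list of points if every convex set that does not contain $z$ omits at least a $\gamma$ fraction of the list. For $\gamma>0$, such a point lies in the convex hull of the list. The definition gives the following composition rule.

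> If $z$ is $\gamma$-deep for $z_1,\dots,z_R$, and each $z_j$ is $\gamma'$-deep for a list $P_j$, with all $P_j$ of equal length, then $z$ is $\gamma\gamma'$-deep for their concatenation.

For each $m\geq 1$, let $X_m$ be the complex of Theorem C.1. It has dimension $d$ and between $m$ and $Am$ vertices, each in at most $D$ facets, where $A$ and $D$ depend only on $d$. Proofs for this section are in Appendix D.

**Lemma 2.1.** *There is $\beta=\beta(d)\in(0,1)$ with the following property. Assign a point $p_\sigma\in\mathbb R^d$ to each facet $\sigma$ of $X_m$, and put $P_v=\operatorname{conv}\{p_\sigma:\sigma\ni v\}$ for each vertex $v$. One can compute a point $z$ that is $\beta$-deep for $(p_\sigma)$ and such that $U=\{v:z\in P_v\}$ contains at least a $\beta$ fraction of the vertices.*

An ordinary expander graph amplifies the fraction $\beta$ to $1-\delta$.

**Lemma 2.2 (Basic sweep).** *For each $\delta\in(0,1)$ there is $k=k(d,\delta)$ such that the following holds. Let $I\subseteq[n]$ have at most $m$ elements, with positive weights $w_i$. Using one witness query of size at most $k$ for each facet of $X_{2m}$, one can compute a point $z$ and a set $V\subseteq I$ such that:*

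1. *$z\in\mathcal C_i$ for all $i\in I\setminus V$;*
2. *$w(V)\le\delta\,w(I)$;*
3. *$z$ is $\beta$-deep for the witnesses.*

We say that the indices in $V$ are *missed*.

Next we define the participation levels. Let $Y=X_{\lceil\log_2n\rceil+1}$, and let $M$ be its number of vertices, so that $2^M>n$ and $M=O(\log n)$. Put $h(a)=\lceil2\beta^{-2}\ln a\rceil$, and fix a constant $a^*\ge2$ such that $h(a)\le a/2$ for all $a>a^*$. Starting from $M$, apply $h$ until the value is at most $a^*$. List the values in increasing order as $a_0<\dots<a_r=M$. Then $r=O(\log^* n)$, and
$$1\le a_0\le a^*,\qquad 2a_\ell\le a_{\ell+1}\le e^{\beta^2a_\ell/2}\le2^{a_\ell}\quad(0\le\ell<r).\tag{1}$$
Set $B=a^*+12(d+1)$.

**Lemma 2.3 (Graded sweep).** *There are constants $n_0$ and $k$ such that the following holds for $n\ge n_0$. Let each index $i$ have a level $\ell_i\in\{0,\dots,r\}$, with $\sum_i a_{\ell_i}\le Bn$. Using $O(n)$ witness queries of size at most $k$, one can compute a point $z$ and a set $V\subseteq[n]$ such that:*

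1. *$z\in\mathcal C_i$ for all $i\notin V$;*
2. *no index in $V$ has level $r$, and $\sum_{i\in V}a_{\ell_i+1}\le3n$;*
3. *$z$ is $\beta^2$-deep for the witnesses.*

*The number of queries depends only on $n$ and $d$.*

Property 2 says that all missed indices can be promoted at a total cost of $3n$. Periodic demotions keep these costs from accumulating.

**Algorithm 1: CommonPoint**

1. If $n<n_0$, query $[n]$ and return the witness. Otherwise set all levels to $0$.
2. Repeat the following block $r+1$ times.
   - Do $2(d+1)$ rounds. In each round, run a graded sweep, record its point, and raise the level of each missed index by one.
   - After these rounds, lower every positive level by one.
3. Return a centerpoint of the recorded points.

**Theorem 2.4.** *There are constants $k$ and $\gamma\in(0,1)$ such that Algorithm 1 makes $N=O(n\log^* n)$ witness queries of size at most $k$ and returns a point of $\bigcap_i\mathcal C_i$ that is $\gamma$-deep for the witnesses. The number $N$ depends only on $n$ and $d$.*

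The algorithm never tests whether a point lies in a set. Every membership it uses is inferred from the witnesses by convexity.

## 3 DISTRIBUTED SEPARATION ORACLE MODEL

### 3.1 Answering Witness Queries with Shared Cuts

Theorems 1.1 and 1.2 are two cases of one statement. A known measure $\mu$ describes the search space. It is uniform on the possible vertices in the first case and uniform on the ball in the second.

**Theorem 3.1.** *Let $\mu$ be a known compactly supported Borel probability measure on $\mathbb R^d$, let $\phi:\mathbb R^d\to\mathbb R$ be a known convex function, and let $0<\rho\le1/2$ be given with $\mu(\mathcal C)\ge\rho$. A deterministic algorithm makes*
$$O\big(s\log^*\min\{s,1/\rho\}+\log(1/\rho)\big)$$
*separation oracle queries and returns $z\in\mathcal C$ such that $\phi(z)\le t$ for every $t$ with $\mu(\mathcal C\cap\{\phi\le t\})\ge\rho$.*

We run Algorithm 1 several times and answer all its queries with the routine below. The routine keeps one measure $\nu$, initially $\mu$, across all calls and all runs. Write $\|\nu\|$ for its total mass, and put $\eta=\gamma/4$.

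**Algorithm 2: Witness$(I)$**

1. Choose $\tau$ with $\nu(\phi<\tau)\le\eta\|\nu\|\le\nu(\phi\le\tau)$. Let $p$ be a centerpoint of the restriction of $\nu$ to $\{\phi\le\tau\}$.
2. Query $p$ at every server in $I$.
3. If a server rejects $p$, restrict $\nu$ to the half-space it returns and go to step 1.
4. Otherwise, double $\nu$ on $\{x:\phi(x)<\phi(p)\}$ and return $p$.

A rejection removes a constant fraction of the mass, while an acceptance adds at most an $\eta$ fraction. A witness of value above $t$ doubles the mass of all feasible points of value at most $t$. Appendix E compares these effects to bound both the number of rejections and the number of such witnesses.

### 3.2 The Light Bulb Game Needs Randomness

For general oracles, Anonymous (2026) passes through a combinatorial game. There are $s$ bulbs, a hidden set of $\kappa$ of them, and $N$ rounds. In each round some bulbs are on, including at least one from the hidden set. The player inspects bulbs one at a time and must then name one that is on. For constant $\kappa$ and $N=s$, the randomized strategy in that paper makes $O(s^{1+\alpha}\log s)$ inspections in expectation for any fixed $\alpha>0$.

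**Proposition 3.2.** *Every deterministic strategy for the light bulb game makes at least $sN^{1-1/\kappa}-N$ inspections on some instance.*

For $N=s$ and $\kappa\ge2$, this is $\Omega(s^{2-1/\kappa})$. So randomness does help polynomially in the game, and Theorem 1.2 cannot be obtained by derandomizing it.

## 4 CONVEX PROGRAMMING FROM SMALL SUBPROBLEMS

To prove Theorems 1.3 and 1.4, it remains to answer witness queries of size $k$ with the smaller queries that those theorems allow.

*Proof of Theorem 1.3.* Run Algorithm 1, passing queries of size at most $d+1$ directly to the oracle. For a larger query $I$, call the oracle on every $(d+1)$-subset of $I$. Stop if any call reports an empty intersection.

Otherwise, for $i\in I$, let $K_i\subseteq\mathcal C_i$ be the convex hull of the replies for the subsets containing $i$. Every $d+1$ of these polytopes meet. By Helly's theorem they have a common point, which can be computed in constant time and is a witness for $I$. If no call reports an empty intersection, Theorem 2.4 yields a point in all the sets. □

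*Proof of Theorem 1.4.* Order points lexicographically by $(\phi(x),x_1,\dots,x_d)$, and write $\preceq$ for this order. Let $x_I$ be the least point of $Q\cap\bigcap_{i\in I}\mathcal C_i$. By Lemma C.4, $x_I$ is the greatest of the points $x_J$ with $J\subseteq I$ and $|J|\le d$. For $|I|\le k$ it can therefore be found with $O(1)$ calls.

Run Algorithm 1 with $x_I$ as the witness for $I$. All witnesses lie in the convex set $\{x\in Q:x\preceq x_{[n]}\}$, so the output does too. The output is feasible, and hence equals $x_{[n]}$. □

## A OUR MODELS

We use the models of Anonymous (2026). A DSO query is a pair $(i,x)$. Server $i$ accepts if $x\in\mathcal C_i$. Otherwise it returns a closed half-space that contains $\mathcal C_i$ and excludes $x$.

A half-space has *$L$ bits* if the entries of its normal and its offset are multiples of $2^{-L}$ in $[-1,1]$. In the BL-DSO model, each $\mathcal C_i$ is an intersection of such half-spaces, and the replies have $L$ bits as well. We do not use the restriction on replies.

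As in that paper, only queries are counted, and local computation is free.

## B ADDITIONAL RELATED WORK

Explicit linear programs in fixed dimension can be solved deterministically in linear time (Megiddo, 1984; Chazelle & Matoušek, 1996; Chan, 2018). These algorithms work with descriptions of the constraints. In one dimension, the DSO problem is essentially that of finding a maximum by threshold queries, for which Gao et al. (1993) proved a deterministic $\Theta(s+L)$ bound.

Topological overlap was introduced by Gromov (2010); see also Dotterrer et al. (2018). Bounded-degree complexes with this property were found by Kaufman et al. (2016) for $d=2$ and by Evra & Kaufman (2016) for all $d$.

Lemma 2.1 is a sparse relative of the fractional Helly theorem (Katchalski & Liu, 1979), and its underlying idea is not ours. Mapping a barycentric subdivision to points in intersections is a standard device; see Matoušek & Tancer (2009). Holmsen & Hubard (2026) use it to connect overlap with the fractional Helly theorem.

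Our reweighting of constraints descends from Clarkson (1995), and the final centerpoint plays the part of the majority vote in boosting (Freund, 1995). Algorithm 2 combines centerpoint cuts for general measures (Basu & Oertel, 2017) with a weight argument of the kind used in searching with errors (Rivest et al., 1980). Our contributions are the use of overlap for derandomization, the graded sweep, and the reduction that makes the costs of $s$ and $L$ additive.

## C PRELIMINARIES

**Theorem C.1** (Evra & Kaufman, 2016; Lubotzky et al., 2005)**.** *For each $d\ge1$ there are constants $A,D\ge1$ and $c\in(0,1]$ such that, for every $m\ge1$, there is an explicit pure $d$-dimensional simplicial complex $X_m$ with the following properties. It has between $m$ and $Am$ vertices, and each vertex lies in at most $D$ facets. For every continuous $f:X_m\to\mathbb R^d$, some point lies in the images of at least a $c$ fraction of the facets.*

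Corollary 1.12 in the arXiv version of Evra & Kaufman gives the overlap property for the $d$-skeleta of $(d+1)$-dimensional Ramanujan complexes with a fixed, sufficiently large residue field $\mathbb F_q$. Theorem 1.1 of Lubotzky et al. gives such complexes, of bounded degree, with vertex set $\mathrm{PGL}_{d+2}(\mathbb F_{q^e})$ for every large $e$. Consecutive sizes have bounded ratio, which supplies $A$.

**Theorem C.2** (Expander graphs and the mixing lemma; see Hoory et al., 2006)**.** *For each $\lambda>0$ there is $g$ such that, for every $m$, one can construct in polynomial time a $g$-regular multigraph on $m$ vertices, with loops allowed, that has the following property. If no edge joins vertex sets $U$ and $J$, then $|U||J|\le\lambda^2m^2$.*

**Theorem C.3** (Rado, 1946)**.** *Every nonzero finite Borel measure on $\mathbb R^d$ with compact support has a centerpoint: a point $z$ such that each closed half-space containing $z$ has at least a $1/(d+1)$ fraction of the mass.*

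A centerpoint $z$ of a finite list is $1/(d+1)$-deep. Indeed, if a convex set $K$ omits $z$, then some closed half-space contains $z$ and avoids the convex hull of the list points in $K$.

**Lemma C.4** (Standard; see Anonymous, 2026, Lemma 2.1)**.** *In the setting of Theorem 1.4, every $I\subseteq[n]$ has a subset $J$ with $|J|\le d$ and $x_J=x_I$.*

**Lemma C.5** (Hoeffding, 1963)**.** *If $U$ contains at least a $\beta$ fraction of a finite set, then at most an $e^{-\beta^2a/2}$ fraction of the $a$-element subsets $S$ of that set satisfy $|S\cap U|<\beta a/2$.*

## D MISSING PROOFS

### D.1 Proof of Lemma 2.1

Let $X_m$ have $m'$ vertices and $F$ facets. By purity, $m'\le(d+1)F$. For each nonempty face $\tau$, choose a facet $\sigma(\tau)\supseteq\tau$. Map the barycenter of $\tau$ to $p_{\sigma(\tau)}$, and extend affinely over the barycentric subdivision. This defines a continuous map $f:X_m\to\mathbb R^d$.

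A facet $\sigma$ is the union of the simplices of the subdivision indexed by chains $\{v\}=\tau_0\subset\dots\subset\tau_d=\sigma$. For such a chain, every $\sigma(\tau_j)$ contains $v$, so $f$ maps the simplex into $P_v$. Thus
$$f(\sigma)\subseteq\bigcup_{v\in\sigma}P_v.$$
By Theorem C.1, some point lies in $f(\sigma)$ for at least $cF$ facets. Each vertex is in at most $D$ facets, so this point lies in at least $cF/D$ of the polytopes $P_v$.

Now let $z$ be any point for which $U=\{v:z\in P_v\}$ has size at least $cF/(2D)$. (The slack is used in Appendix D.5.) Put $\beta=c/(2D(d+1))$. Then $|U|\ge\beta m'$.

Suppose that a convex set $K$ omits $z$. For $v\in U$ we have $P_v\not\subseteq K$, so $v$ lies in a facet $\sigma$ with $p_\sigma\notin K$. There are at least $|U|/(d+1)\ge\beta F$ such facets. Hence $z$ is $\beta$-deep. □

### D.2 Proof of Lemma 2.2

Let $X_{2m}$ have $m'$ vertices, so $2m\le m'\le2Am$. Make each $i\in I$ the owner of $\lceil mw_i/w(I)\rceil$ vertices, with no vertex owned twice. This uses at most $m+|I|\le2m$ vertices. If $I$ is empty, no vertex is owned.

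Place the graph of Theorem C.2 on the same vertices, with $\lambda^2=\beta\delta/(2A)$. Let $G_v$ be the set of owners of the graph neighbors of $v$. For each facet $\sigma$, query $\bigcup_{v\in\sigma}G_v$ and call the witness $p_\sigma$. These queries have size at most $k=(d+1)g$.

Apply Lemma 2.1 to get $z$ and $U$, which gives property 3. Put $V=I\setminus\bigcup_{v\in U}G_v$. If $i\in G_v$, then $p_\sigma\in\mathcal C_i$ for all $\sigma\ni v$, and so $P_v\subseteq\mathcal C_i$. This proves property 1.

Let $J$ be the set of vertices owned by members of $V$. No graph edge joins $U$ and $J$, so
$$|J|\le\frac{\lambda^2m'^2}{|U|}\le\frac{\lambda^2m'}{\beta}\le\delta m.$$
Therefore $w(V)\le|J|\,w(I)/m\le\delta\,w(I)$, which is property 2. □

### D.3 Proof of Lemma 2.3

**Assigning indices to vertices.** Let $\Sigma=\sum_{\ell=0}^r\binom M{a_\ell}$. The top level contributes $1$ to this sum, and every other level has $a_\ell\le h(M)=O(\log\log n)$. Hence $\Sigma=2^{O((\log\log n)^2)}$, and we can choose $n_0$ so that $M\Sigma\le n$ for all $n\ge n_0$.

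Let $n_\ell$ be the number of indices at level $\ell$. Go cyclically through all $a_\ell$-element sets of vertices of $Y$, giving one set $S_i$ to each index $i$ at that level. Each set is used at most $n_\ell/\binom M{a_\ell}+1$ times. A fixed vertex belongs to an $a_\ell/M$ fraction of these sets, so the number of indices assigned to it is at most
$$\sum_\ell\frac{n_\ell a_\ell}{M}+\Sigma\le\frac{(B+1)n}{M}.$$
For each facet $\sigma$ of $Y$, the set $I_\sigma=\{i:S_i\cap\sigma\ne\emptyset\}$ therefore has size at most
$$m:=\lceil(d+1)(B+1)n/M\rceil.$$

**The procedure.** Put
$$K=2^{\lceil2(d+1)(D+1)/\beta\rceil},\qquad\delta=\frac1{2K},$$
and give every index weight $1$. Process the facets $\sigma$ of $Y$ in a fixed order. For each one, run a basic sweep on $I_\sigma$ with the current weights and parameters $m,\delta$. Let it return the point $p_\sigma$ and the missed set $V_\sigma$. Multiply the weights in $V_\sigma$ by $K$, and halve the weights in $I_\sigma\setminus V_\sigma$.

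The new weight of $I_\sigma$ is at most $K\delta+\frac12=1$ times its old weight. So the total weight never exceeds $n$.

At the end, apply Lemma 2.1 to $Y$ and the points $p_\sigma$ to get $z$ and $U$. Define
$$V=\{i:\text{every }v\in S_i\cap U\text{ lies in some facet }\sigma\text{ with }i\in V_\sigma\}.$$

There are $O(M)$ basic sweeps. Each makes the same number $O(m)$ of queries, all of constant size. The total is $O(n)$ and depends only on $n$ and $d$. Property 3 follows from the composition rule.

**Property 1.** If $i\notin V$, there is $v\in S_i\cap U$ such that $i\in I_\sigma\setminus V_\sigma$ for every facet $\sigma\ni v$. Each corresponding $p_\sigma$ lies in $\mathcal C_i$, so $z\in P_v\subseteq\mathcal C_i$.

**Property 2.** Call $i$ *well placed* if $|S_i\cap U|\ge\beta|S_i|/2$.

Suppose that $i\in V$ is well placed, and write $a=|S_i|$. A facet has $d+1$ vertices, so $i\in V_\sigma$ for at least $\beta a/(2(d+1))$ facets. Also, $i\in I_\sigma$ for at most $Da$ facets. The final weight of $i$ is thus at least
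$$K^{\beta a/(2(d+1))}\,2^{-Da}\ge2^a.$$

An index at level $r$ is assigned all $M$ vertices, so it is well placed. It cannot belong to $V$, because $2^M>n$. For the well-placed indices at lower levels, (1) and the bound on total weight give
$$\sum_{\substack{i\in V\\ i\text{ well placed}}}a_{\ell_i+1}\le\sum_{\substack{i\in V\\ i\text{ well placed}}}2^{a_{\ell_i}}\le n.$$

It remains to count the indices that are not well placed. Fix $\ell<r$. By Lemma C.5 and (1), at most a $1/a_{\ell+1}$ fraction of the $a_\ell$-element sets meet $U$ in fewer than $\beta a_\ell/2$ vertices. This holds for every $U$ of size at least $\beta M$, so it does not matter that $U$ depends on the assignment. Hence at most $\big(n_\ell+\binom M{a_\ell}\big)/a_{\ell+1}$ indices at level $\ell$ are not well placed. Over all levels, they contribute at most $n+\Sigma\le2n$ to the sum in property 2. The whole sum is at most $3n$. □

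### D.4 Proof of Theorem 2.4

Take $k\ge n_0$, so that the case $n<n_0$ is immediate. Assume $n\geq n_0$.

We first check that Lemma 2.3 applies in every round. Indices at level $r$ are never missed, so levels stay in $\{0,\dots,r\}$. Let
$$E=\sum_{i:\ell_i\ge1}a_{\ell_i},$$
which is initially $0$. By property 2, a round increases $E$ by at most $3n$. By (1), a demotion at least halves $E$. It follows by induction that $E\le6(d+1)n$ at the start of each block and $E\le12(d+1)n$ throughout. Thus $\sum_ia_{\ell_i}\le a^*n+E\le Bn$, as required.

There are $R=2(d+1)(r+1)$ rounds, each with the same number $O(n)$ of queries. So $N=O(n\log^* n)$.

Fix an index $i$. Its level starts at $0$, ends at most at $r$, and is lowered at most $r+1$ times. It is therefore missed at most
$$2r+1<\frac{R}{d+1}$$
times. So $\mathcal C_i$ omits fewer than a $1/(d+1)$ fraction of the recorded points, and it must contain their centerpoint.

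Finally, the composition rule shows that the output is $\gamma$-deep for the witnesses, with $\gamma=\beta^2/(d+1)$. □

### D.5 Running Time of Algorithm 1

The algorithm uses two complexes and one expander graph. They depend only on $n$ and $d$ and can be built in polynomial time. Given these, the bookkeeping in a graded sweep takes $O(n+\sum_i|S_i|+M\Sigma)=O(n)$ time. The final centerpoint takes time polynomial in $R$. It remains to implement Lemma 2.1 in $O(m')$ time.

Each $P_v$ is the hull of at most $D$ points, so it is described by $O(1)$ linear inequalities. Consider the set system on the vertices with ranges $\{v:z\in P_v\}$, for $z\in\mathbb R^d$. Its restriction to any $t$ vertices has $O(t^d)$ ranges, which can be listed in $O(t^{d+1})$ time from a hyperplane arrangement. For such a system, one can deterministically compute in linear time a constant-size subset that approximates the density of every range within $\beta/2$ (Chazelle & Matoušek, 1996).

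Choose $z$ in as many of this subset's polytopes as possible. Then $|U|$ is within $\beta m'$ of its maximum, so
$$|U|\ge\frac{cF}{D}-\beta m'\ge\frac{cF}{2D}.$$
This is all that Appendix D.1 requires. The total time is $O(n\log^* n)$.

## E SEPARATION ORACLE QUERIES

### E.1 Proof of Theorem 3.1

Put $\Lambda=\ln(1/\rho)$. We first prove the bound $O(n\log^* n+\Lambda)$ for $n$ servers.

Let $N,k,\gamma$ be as in Theorem 2.4. Run Algorithm 1 exactly $q=\lceil\Lambda/(\eta N)\rceil$ times, answering its queries with Algorithm 2, and return the output with the smallest value of $\phi$. Altogether there are $T=qN$ witness queries, and
$$\Lambda\le\eta T,\qquad T\le N+\Lambda/\eta.$$

Fix any $t$ such that $G=\mathcal C\cap\{\phi\le t\}$ has $\mu(G)\ge\rho$. Such a $t$ exists because $\phi$ is bounded on the support of $\mu$. Call a witness *high* if its value exceeds $t$. At any moment, let $J$ be the number of cuts made and $H$ the number of high witnesses returned.

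*Lower bound on the mass.* No cut removes a point of $G$, and every high witness doubles $\nu$ on all of $G$. Hence $\|\nu\|\ge2^H\rho$. In particular, step 1 of Algorithm 2 is always well defined.

*Upper bound on the mass.* The point $p$ in step 1 satisfies $\phi(p)\le\tau$. Otherwise some closed half-space would contain $p$ and avoid the closed convex set $\{\phi\le\tau\}$, contradicting the centerpoint property. So step 4 doubles $\nu$ only within $\{\phi<\tau\}$, and multiplies $\|\nu\|$ by at most $1+\eta$.

The region removed in step 3 contains a closed half-space containing $p$. Its mass is therefore at least $\eta\|\nu\|/(d+1)$.

Combining the two bounds, at every moment
$$2^H\rho\le\|\nu\|\le\exp\Big(\eta T-\frac{\eta J}{d+1}\Big).$$
Taking logarithms gives
$$H\ln2+\frac{\eta J}{d+1}\le\eta T+\Lambda\le2\eta T.\tag{2}$$

*Query count.* By (2), $J\le2(d+1)T$, so every call to Algorithm 2 terminates. Each execution of step 2 makes at most $k$ queries and ends in a cut or a witness. The total is at most $k(J+T)=O(n\log^* n+\Lambda)$.

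*Correctness.* Every witness was accepted by all the servers named in its query. By Theorem 2.4, all $q$ outputs lie in $\mathcal C$. Since $\eta=\gamma/4$, (2) also gives
$$H\le\frac{\gamma T}{2\ln2}<\gamma qN.$$
Some run therefore has fewer than $\gamma N$ high witnesses. Its output is $\gamma$-deep, so it lies in the convex set $\{\phi\le t\}$. The returned point has no larger value. The algorithm does not depend on $t$, so this holds for every admissible $t$.

*Grouping the servers.* Given $s$ servers, put $n=\min\{s,\lceil\Lambda\rceil\}$ and divide them into $n$ groups of size at most $\lceil s/n\rceil$. Polling a group simulates a separation oracle for its intersection. The resulting cost is
$$\lceil s/n\rceil\cdot O(n\log^* n+\Lambda)=O(s\log^* n+\Lambda),$$
since either $n=s$ or $\Lambda\le n$. This implies the stated bound. □

### E.2 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Let $\Delta_{L,d}$ be the set of points that are the unique intersection of $d$ hyperplanes with $L$-bit coefficients. Counting the choices of coefficients gives
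$$|\Delta_{L,d}|\le(2^{L+1}+1)^{d(d+1)}.$$
The set $\mathcal C$ is a nonempty polytope defined by $L$-bit half-spaces, so it has an optimal vertex in $\Delta_{L,d}$. Apply Theorem 3.1 with $\mu$ uniform on $\Delta_{L,d}$ and $\rho=1/|\Delta_{L,d}|$. The value $t=\min_{\mathcal C}\phi$ is admissible, and $\log(1/\rho)=O(L)$. □

*Proof of Theorem 1.2.* Let $\mu$ be uniform on the unit ball, whose volume we denote by $\omega_d$. Let $x_*$ minimize $\phi$ over $\mathcal C$. The set $(1-\theta)x_*+\theta\mathcal C$ lies in $\mathcal C$ and has volume at least $\theta^d\varepsilon$. By convexity, its points have value at most
$$t=(1-\theta)\min_{\mathcal C}\phi+\theta\max_{\mathcal C}\phi.$$
Apply Theorem 3.1 with $\rho=\theta^d\varepsilon/\omega_d$. □

### E.3 Proof of Proposition 3.2

Put $q=\lceil sN^{-1/\kappa}\rceil-1$. In each round, the adversary turns off the first $q$ distinct bulbs that the player inspects or names, and turns on all the others. The number of $\kappa$-element sets that are entirely off in a given round is at most
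$$\binom q\kappa\le\Big(\frac qs\Big)^\kappa\binom s\kappa<\frac1N\binom s\kappa.$$
So some $\kappa$-element set contains a lit bulb in every round. With this as the hidden set, the transcript is a legal instance, and the deterministic player reproduces the transcript on it. To name a lit bulb, the player must first inspect at least $q$ bulbs in that round. The total is at least $Nq\ge sN^{1-1/\kappa}-N$. □

## F LIMITATIONS AND FUTURE DIRECTIONS

**The remaining factor.** We do not know whether $O(s+L)$ queries suffice deterministically, or whether Theorem 1.3 holds with $O(n)$ calls. When $L\le s/\log s$, the randomized bound of Anonymous (2026) is $O(s)$, which is smaller than ours by up to a factor of $\log^* s$.

**Dependence on the dimension.** Our constants inherit the degrees and overlap constants of Theorem C.1 and grow very quickly with $d$. The results concern asymptotic complexity in fixed dimension, and we do not propose the algorithms for practical use.

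**Local computation.** The running-time bound covers Theorems 1.3 and 1.4. For the DSO results we bound only the number of queries. We have not analyzed the cost of computing the centerpoints in Algorithm 2.
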